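# Implicit Regularization in Deep Tucker Factorization: A Short Proof via Rescaling a Single Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hariz et al. (2024) derived a differential equation for the norms of the core subtensors of a deep Tucker factorization trained by gradient flow. We give a short, self-contained proof of their theorem in its full generality. Multiplying one block of parameters by $1+s$ moves the represented tensor along a straight line, and this line is the same for a core subtensor and for every factor of the matching column. One derivative in $s$ then gives both the balancedness of the norms and their rate of change. No gradient with respect to the parameters has to be computed.

## 1 INTRODUCTION

Overparameterized networks often generalize without an explicit penalty, and a common explanation is that the optimizer itself favors simple solutions (Neyshabur et al., 2014). In factorization models this idea can be examined through exact equations of motion. Arora et al. (2019) obtained such equations for the singular values of a deep matrix factorization. Razin et al. (2021, 2022) did so for the components of CP and hierarchical tensor factorizations, and Hariz et al. (2022) for deep CP factorization.

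Our subject is the main result of Hariz et al. (2024, Theorem 4.3). It describes how the norms of the core subtensors evolve in a deep Tucker factorization, and it underlies their account of a bias towards structured sparsity. Their proof, the only one we know in the literature, computes the gradients with respect to a weight vector, a core entry and a weight matrix. This takes three first-order expansions and a lemma on matricizations and Kronecker products. Each gradient is then paired with its own parameter, and the three results turn out to agree.

Agreements of this kind are known to come from homogeneity. Du et al. (2018) proved that gradient flow preserves differences of squared norms in homogeneous networks. Tanaka et al. (2020) studied the underlying identity between gradients, and Kunin et al. (2021) derived it from rescaling symmetry. Two works on tensors are closest to ours. Razin et al. (2022) used multilinearity to obtain the norm dynamics of the local components of a hierarchical factorization. Cao et al. (2025, Theorem 1) showed that the squared norms of the whole factors of a multilinear model change at equal rates. Our tool is of the same kind, and we do not claim it as new. It is the differentiation that proves Euler's identity for homogeneous functions, which Rawal and DeWeese (2026), for example, apply to network layers. We apply it to the part of the tensor carried by a single core subtensor.

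The paper provides:

- one identity, proved in a few lines, that replaces all three gradient computations;
- a proof of the full theorem from this identity, with no appeal to earlier results;
- a short proof of the depth-dependent bounds of Hariz et al. (2024), showing that the explicit gradients are not needed there either.

## 2 PRELIMINARIES

Let $[\![1,N]\!]=\{1,\dots,N\}$. For two arrays of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the products of corresponding entries, and $\|\cdot\|$ is the associated norm. The spectral norm of a matrix is $\|\cdot\|_2$. The outer product $v_1\otimes\cdots\otimes v_N$ has entries $(v_1)_{i_1}\cdots(v_N)_{i_N}$.

A multi-index $\mathbf r=(r_1,\dots,r_N)$ ranges over $[\![1,d_1]\!]\times\cdots\times[\![1,d_N]\!]$. For $\mathcal G\in\mathbb R^{d_1\times\cdots\times d_N}$, we write $\mathcal G^m_r$ for the subtensor formed by the entries $\mathcal G_{\mathbf r}$ with $r_m=r$.

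## 3 DEEP TUCKER FACTORIZATION

We use the model of Hariz et al. (2024). Fix integers $k_1,\dots,k_N\ge0$. The parameters are a core $\mathcal G\in\mathbb R^{d_1\times\cdots\times d_N}$ and, for every $n\in[\![1,N]\!]$ and $r\in[\![1,d_n]\!]$, matrices $A^{n,r}_1,\dots,A^{n,r}_{k_n}\in\mathbb R^{d_n\times d_n}$ and a vector $\omega^n_r\in\mathbb R^{d_n}$. They represent the tensor

$$
\mathcal W=\sum_{\mathbf r}\mathcal G_{\mathbf r}\bigotimes_{n=1}^N v^n_{r_n},
\qquad
v^n_r:=A^{n,r}_1\cdots A^{n,r}_{k_n}\,\omega^n_r. \tag{1}
$$

We call the vectors $v^n_r$ the *columns*. Distinct columns have no parameter in common.

**Loss and gradient flow.** Let $\mathcal L$ be any differentiable real function on $\mathbb R^{d_1\times\cdots\times d_N}$. This covers the tensor completion loss $\frac1{|\Omega|}\sum_{\mathbf i\in\Omega}\ell(\mathcal W_{\mathbf i}-\mathcal Y_{\mathbf i})$, where the target $\mathcal Y$ is observed on $\Omega$ and $\ell$ is differentiable and locally smooth. Write $\Phi$ for $\mathcal L(\mathcal W)$ as a function of the parameters. We consider a solution of gradient flow on a time interval starting at $0$. Thus every group $x$ of parameters satisfies

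$$
\dot x=-\nabla_x\Phi. \tag{2}
$$

The time argument is usually omitted.

**Blocks.** For $m\in[\![1,N]\!]$ and $r\in[\![1,d_m]\!]$, the *blocks of $(m,r)$* are

$$
\mathcal G^m_r,\quad A^{m,r}_1,\ \dots,\ A^{m,r}_{k_m},\quad \omega^m_r.
$$

The terms of (1) in which they occur add up to

$$
\mathcal S^m_r:=\sum_{\mathbf r:\,r_m=r}\mathcal G_{\mathbf r}\bigotimes_{n=1}^N v^n_{r_n}. \tag{3}
$$

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A. The theorem and its corollary carry the same numbers as in Hariz et al. (2024).

### 4.1 Dynamics of the Subtensor Norms

Multiplying any one block of $(m,r)$ by $1+s$ turns $\mathcal W$ into $\mathcal W+s\,\mathcal S^m_r$. Differentiating the loss along this line gives the following identity.

**Lemma 4.1.** *For any initialization, every block $x$ of $(m,r)$ satisfies, at all times,*

$$
\frac12\frac{d}{dt}\|x\|^2=\big\langle-\nabla\mathcal L(\mathcal W),\,\mathcal S^m_r\big\rangle.
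$$

The right-hand side does not depend on which block is chosen. Blocks of $(m,r)$ that start with equal norms therefore keep equal norms.

**Definition 4.2** (Hariz et al., 2024)**.** The *unbalancedness magnitude* $\varepsilon(t)$ is the maximum of $\big|\|\omega^m_r(t)\|^2-\|x(t)\|^2\big|$ over all pairs $(m,r)$ and all blocks $x$ of $(m,r)$.

**Theorem 4.3** (Hariz et al., 2024)**.** *Suppose $\varepsilon(0)=0$, and let $t\ge0$ be a time at which no column vanishes. Then at time $t$, for all $m\in[\![1,N]\!]$ and $r\in[\![1,d_m]\!]$,*

$$
\frac{d}{dt}\|\mathcal G^m_r\|=\frac{d}{dt}\|\omega^m_r\|=\frac{\|v^m_r\|}{\|\omega^m_r\|}\,\delta^m_r,
$$

*where*

$$
\delta^m_r:=\sum_{\mathbf r:\,r_m=r}\mathcal G_{\mathbf r}\Big(\prod_{n\ne m}\|v^n_{r_n}\|\Big)\Delta_{\mathbf r},
\qquad
\Delta_{\mathbf r}:=\Big\langle-\nabla\mathcal L(\mathcal W),\ \bigotimes_{n=1}^N\frac{v^n_{r_n}}{\|v^n_{r_n}\|}\Big\rangle.
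$$

The product $\|v^m_r\|\,\delta^m_r$ is the right-hand side of Lemma 4.1 written with normalized columns. Of the hypothesis $\varepsilon(0)=0$, the proof uses only $\|\mathcal G^m_r(0)\|=\|\omega^m_r(0)\|$ for the pair in question. Taking $k_1=\dots=k_N=0$ gives the equation for Tucker factorization without depth.

### 4.2 Depth and Structured Sparsity

Fix $(m,r)$ with $k:=k_m\ge1$, and abbreviate $\rho=\|\mathcal G^m_r\|$, $A_i=A^{m,r}_i$, $\omega=\omega^m_r$ and $\delta=\delta^m_r$.

**Corollary 4.4** (Hariz et al., 2024)**.** *In the setting of Theorem 4.3, suppose also that $A_i^\top A_i=A_{i+1}A_{i+1}^\top$ at time $0$ for $1\le i<k$. At time $t$, let $z$ be a leading unit right singular vector of $A_1\cdots A_k$, and put $\alpha=|\langle z,\omega\rangle|/\|\omega\|$. Then:*

*i. if $\dot\rho\ge0$, then $\big(\rho/\sqrt{d_m}\big)^{k}\alpha\,\delta\le\dot\rho\le\rho^{k}\delta$;*

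*ii. if $\dot\rho\le0$, then $\rho^{k}\delta\le\dot\rho\le\big(\rho/\sqrt{d_m}\big)^{k}\alpha\,\delta$;*

*iii. if $\prod_{n\ne m}\|v^n_{r_n}\|\le1$ for all $\mathbf r$, then $|\delta|\le\rho\,\big(\sum_{\mathbf r:\,r_m=r}\Delta_{\mathbf r}^2\big)^{1/2}$.*

The original statement calls $z$ a left singular vector, but its proof uses the right one, as we do. It also replaces the last factor in (iii) by its supremum over the training interval.

The factor $\rho^k$ slows the motion of small subtensors, and does so more strongly at greater depth. This is the mechanism by which Hariz et al. (2024) explain structured sparsity. Their passage from a sparse core to approximately low multilinear rank (their Proposition 4.6) does not use the dynamics, and we do not revisit it.

## 5 DISCUSSION

Theorem 4.3 rests on two facts: two norms stay equal, and their common derivative has a particular value.

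The original proof obtains both by finding the full velocity of each kind of parameter. To isolate a vector or a matrix, it unfolds $\nabla\mathcal L$ and moves matrix products across an inner product. It then reverses these operations when it pairs the velocity with the parameter, arriving at the value in Lemma 4.1 (Hariz et al., 2024, equation (5)). But the derivative of a norm depends only on the radial part of the velocity, which rescaling measures directly. This removes the three expansions, the matricization lemma and the Kronecker products. The final normalization is the same in both proofs.

One could also shorten the original proof with the known symmetry arguments (Kunin et al., 2021; for tensor networks, see Furman et al., 2026, Proposition F.12). Scaling two blocks by reciprocal factors leaves the loss unchanged, and this gives the equality of the norms. However, it amounts to subtracting two instances of Lemma 4.1. The value of the derivative cancels and has to be recovered by a second computation. Scaling a single block takes no more work than the symmetry argument and gives both facts at once.

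## 6 CONCLUSION

The norm dynamics of deep Tucker factorization follow from differentiating the loss along one line. A core subtensor and the factors of its column occur in exactly the same terms of the factorization, once in each term. This accounts both for their balancedness and for their rate of growth, at every order and depth.

## A Proofs

Sections A.1 and A.2 make up the entire proof of the main theorem.

### A.1 Proof of Lemma 4.1

Fix a time, and replace $x$ by $(1+s)x$ while keeping all other parameters fixed. Each term of (1) with $r_m=r$ is linear in $x$, so it is multiplied by $1+s$. The other terms do not involve $x$. Hence $\Phi$ becomes $\mathcal L(\mathcal W+s\,\mathcal S^m_r)$. Differentiating at $s=0$ gives

$$
\langle\nabla_x\Phi,\,x\rangle=\langle\nabla\mathcal L(\mathcal W),\,\mathcal S^m_r\rangle.
$$

By (2), the left-hand side equals $-\langle\dot x,x\rangle=-\frac12\frac{d}{dt}\|x\|^2$. $\square$

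### A.2 Proof of Theorem 4.3

By Lemma 4.1, $\|\mathcal G^m_r\|^2$ and $\|\omega^m_r\|^2$ have the same derivative at all times. They agree at time $0$, so $\|\mathcal G^m_r\|$ and $\|\omega^m_r\|$ are the same function of time. This function is differentiable at $t$, because $v^m_r(t)\ne0$ forces $\omega^m_r(t)\ne0$. Applying Lemma 4.1 and normalizing the columns in (3), we get

$$
\|\omega^m_r\|\,\frac{d}{dt}\|\omega^m_r\|
=\big\langle-\nabla\mathcal L(\mathcal W),\,\mathcal S^m_r\big\rangle
=\sum_{\mathbf r:\,r_m=r}\mathcal G_{\mathbf r}\Big(\prod_{n=1}^N\|v^n_{r_n}\|\Big)\Delta_{\mathbf r}
=\|v^m_r\|\,\delta^m_r.
$$

Divide by $\|\omega^m_r\|$. $\square$

### A.3 Proof of Corollary 4.4

We first derive the matrix conservation law of Arora et al. (2018) by the standard symmetry argument. Let $1\le i<k$ and $E\in\mathbb R^{d_m\times d_m}$. Replacing $A_i$ by $A_i(I+sE)$ has the same effect on $\mathcal W$ as replacing $A_{i+1}$ by $(I+sE)A_{i+1}$. Differentiating $\Phi$ at $s=0$ and using (2) gives

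$$
\langle\dot A_i,\,A_iE\rangle=\langle\dot A_{i+1},\,EA_{i+1}\rangle.
$$

Since $E$ is arbitrary, $A_i^\top\dot A_i=\dot A_{i+1}A_{i+1}^\top$. Adding this equation to its transpose shows that $A_i^\top A_i-A_{i+1}A_{i+1}^\top$ is constant, and hence zero at all times.

Put $P_j=A_1\cdots A_j$. Then $P_j^\top P_j=(A_j^\top A_j)^j$. This is clear for $j=1$, and inductively

$$
P_{j+1}^\top P_{j+1}=A_{j+1}^\top\big(A_{j+1}A_{j+1}^\top\big)^jA_{j+1}=\big(A_{j+1}^\top A_{j+1}\big)^{j+1}.
$$

Thus $\|P_k\|_2=\|A_k\|_2^k$. Lemma 4.1 and $\varepsilon(0)=0$ give $\|A_k\|=\rho$, so $\rho/\sqrt{d_m}\le\|A_k\|_2\le\rho$.

Let $u$ be a unit left singular vector paired with $z$. Then $\|P_k\omega\|\ge|\langle u,P_k\omega\rangle|=\|P_k\|_2\,|\langle z,\omega\rangle|$. The ratio $g=\|P_k\omega\|/\|\omega\|$ therefore satisfies

$$
\big(\rho/\sqrt{d_m}\big)^k\alpha\ \le\ \|P_k\|_2\,\alpha\ \le\ g\ \le\ \|P_k\|_2\ \le\ \rho^k.
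$$

Theorem 4.3 says that $\dot\rho=g\,\delta$ with $g>0$, so $\delta$ has the sign of $\dot\rho$. Multiplying the last display by $\delta$ proves (i) and (ii).

Under the hypothesis of (iii), $|\delta|\le\sum_{\mathbf r:\,r_m=r}|\mathcal G_{\mathbf r}|\,|\Delta_{\mathbf r}|$, and the Cauchy–Schwarz inequality gives the claim. $\square$
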